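# Top-Two Thompson Sampling in Polynomial Time for Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the computation behind top-two Thompson sampling (TTTS). TTTS finds its challenger by redrawing from the posterior until the leader loses. This takes $1/p$ draws on average, where $p$ is the posterior probability that the leader is wrong. It is shown that the same challenger distribution can be sampled in time polynomial in $\log(1/p)$ and the number of arms, and that $p$ can be estimated to small relative error. The result holds for every product posterior with atomless marginals, and for exponentially large decision classes given by matroid intersection or network flows, such as assignments, arborescences and paths. It follows from a general theorem: there is a fully polynomial randomized approximation scheme for the probability that a directed graph with independent, signed, arbitrarily distributed arc weights has a cycle of nonpositive weight.

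## 1 Introduction

In best arm identification (BAI), a learner samples $K$ arms until it can name the one with the largest mean. In the combinatorial version [5], it must name the best *set* of arms in a given class, for example the best assignment of workers to jobs.

Top-two Thompson sampling (TTTS) [2] is the basic Bayesian method for such problems. One posterior draw selects a leader. Further draws are made until a different answer wins, and that answer is the challenger. Mukherjee and Tajer [1, Theorem 6] proved that, for Gaussian arms, the number of draws in round $n$ grows at least exponentially in $\sqrt n$. This cost led to rules such as T3C [3] and TT-SPRT [1], which replace the random challenger by the minimizer of a likelihood ratio statistic; see also [4]. The bound in [1], however, concerns one implementation. It leaves open whether the challenger distribution itself is hard to sample. The same question arises for the posterior error probability, which the Bayesian stopping rule needs.

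For single arms, or bases of one matroid, the event that the leader loses is a union of polynomially many half-spaces, and union estimators apply [10]. For assignments and paths there are exponentially many half-spaces, and they overlap heavily. Existing combinatorial algorithms avoid the conditional posterior. They use frequentist designs [6, 7], rely on repeated unconditioned draws [8], or take a restricted sampler as an oracle [9].

This paper gives a polynomial-time sampler and estimator for every decision class in which optimality is characterized by the absence of a negative cycle. At confidence level $\delta$, a round of TTTS, including its stopping test, then costs a polynomial in $K$ and $\log(1/\delta)$. Resampling can need on the order of $1/\delta$ draws. The central result is Theorem 2, which approximates the probability of a nonpositive cycle in any directed graph with independent weights. We are not aware of an earlier polynomial-time scheme for this probability, even for Gaussian weights.

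The closest earlier work is in approximate counting. Two-terminal reliability is a special case of Theorem 2. It was approximated on acyclic graphs in [12, 13], building on [11], and on general graphs in [14]. Several ideas below are borrowed:

- The Markov chain on a configuration with a marked vertex follows [14], and its gradually learned weights follow [15].
- Replacing coordinates along a decision tree is the device of [16].
- The passage from a polynomial-factor estimate to an approximation scheme is due to Sinclair and Jerrum [17].

The new difficulty is the combination of cycles and negative weights. For reachability, for positive weights, and for acyclic graphs, a graph search meets the arcs of a witness path in their order along the path. With signed weights it need not. We show that the rarity of nonpositive cycles supplies a substitute for this order, but only for path events much more likely than $\sqrt p$. A second argument shows that products of at most six such events and single-arc events already determine $p$ up to a polynomial factor.

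## 2 BAI in Combinatorial Bandits

Consider $K$ arms with rewards from a single-parameter exponential family and unknown means $\mu_1,\dots,\mu_K$. A class $\mathcal S$ of subsets of $[K]$ is given. For $\theta\in\mathbb R^K$ write $\theta(S)\triangleq\sum_{i\in S}\theta_i$. The goal is to find the $S\in\mathcal S$ that maximizes $\mu(S)$.

The means have independent priors, so their posterior $\Pi_n$ in round $n\ge1$ is a product measure. We assume that its marginals have no atoms and that their quantile functions can be evaluated. No other property of the reward model is used. Define

$$p_n(S)\triangleq\Pi_n\big(S\text{ does not maximize }\theta(\cdot)\text{ over }\mathcal S\big).$$

In round $n$, TTTS draws $\theta\sim\Pi_n$ and takes its maximizer $b_n^1$ as the leader. The challenger $b_n^2$ is the maximizer of

$$\theta'\sim\Pi_n(\,\cdot\mid b_n^1\text{ is not optimal}).\tag{1}$$

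An arm is then chosen from these draws and the history. For singletons, the choice is $b_n^1$ with probability $\beta$ and $b_n^2$ otherwise. Our results do not depend on this last rule.

**Definition 1 (Exchange graphs).** The class $\mathcal S$ *admits exchange graphs* if linear functions can be maximized over it in polynomial time and, for each $S\in\mathcal S$, one can build in polynomial time a loopless directed graph $G_S$ with these properties.

1. Each arm $i$ labels at most one arc. That arc has weight $\theta_i$ if $i\in S$ and $-\theta_i$ otherwise.
2. Unlabelled arcs have weight zero, and every cycle contains a labelled arc.
3. $S$ is optimal for $\theta$ if and only if $G_S$ has no negative cycle.

Two classical optimality criteria give the main examples [18, Chapters 12 and 41].

- **Common bases of two matroids.** For $i\in S$ and $j\notin S$, draw $i\to j$ if $S-i+j$ is a base of the first matroid, and $j\to i$ if it is a base of the second. Then split each vertex into a labelled arc. This covers single arms, top-$k$ sets, spanning trees, bipartite perfect matchings and arborescences.
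- **Zero-one flows.** The arms are the arcs of a loopless network, and $\mathcal S$ consists of the arc sets with a prescribed net outflow at each vertex. The graph $G_S$ is the network with the arcs of $S$ reversed. This covers paths in acyclic networks and shortest paths in any network with positive costs.

We therefore study the following problem. Let $G=(V,E)$ be a loopless directed graph, with $m\triangleq|E|$ and $s\triangleq|V|+|E|$. Let $U$ be uniform on $\Omega\triangleq(0,1)^E$. Arc $e$ has weight $Q_e(U_e)$, where $Q_e:(0,1)\to\mathbb R$ is nondecreasing. Any independent real weights can be represented in this way. Define

$$\mathcal N\triangleq\{U:\text{some directed cycle has weight}\le0\},\qquad p\triangleq\mathbb P(\mathcal N),$$

and assume $p>0$. For $G=G_S$ under $\Pi_n$, almost surely no cycle has weight exactly zero. Hence $p=p_n(S)$, and conditioning on $\mathcal N$ is conditioning on $S$ not being optimal.

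Running time counts operations on real numbers, uniform random draws, evaluations of the $Q_e$, and matroid independence tests.

## 3 An Algorithm for the Posterior Error Probability

This section gives an algorithm that estimates $p$ within a polynomial factor. Section 4 turns it into a sampler and an accurate estimator.

**Distances and Their Tails.** Call $(x,y)$ a *connected pair* if $x\ne y$ and $G$ has a path from $x$ to $y$. For such a pair, set $d_{xy}(U)\triangleq-\infty$ if $U\in\mathcal N$. Otherwise let $d_{xy}(U)$ be the least weight of a path from $x$ to $y$. Set $d_{xx}\equiv0$. These functions are nondecreasing in $U$ and computable in polynomial time. For $a\in[-\infty,\infty]$, let

$$F_{xy}(a)\triangleq\mathbb P(d_{xy}\le a).$$

Stage $k$ of the algorithm works at resolution $\eta\triangleq2^{-k}$. Nondecreasing step functions $\hat F_{xy}$ are called *$\eta$-accurate* if

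$$|\hat F_{xy}(a)-F_{xy}(a)|\le\tfrac14\max\{F_{xy}(a),\eta\}\tag{2}$$

for all connected pairs and all $a$. We also write

$$r(z)\triangleq\frac1{\max\{z,\eta\}},\qquad \lambda\triangleq\int_0^1r(z)\,dz=1+\ln\frac1\eta .$$

**Sampling Rule.** Fix a target vertex $t$, and let $V_t$ be the set of vertices that can reach $t$, including $t$. A state is a pair $(H,v)\in\Omega\times V_t$, and $v$ is its *mark*. Define

$$\hat W_t\equiv1,\qquad \hat W_v(H)\triangleq r\big(\hat F_{vt}(d_{vt}(H))\big)\quad(v\ne t).$$

Let $\pi$ have density $\hat W_v(H)/Z$, where $Z\triangleq\sum_v\mathbb E\hat W_v(U)$.

The chain stays where it is with probability $1/2$. Otherwise it picks $e\in E$ and $v'\in V_t$ uniformly, and draws $z\in(0,1)$ with density $r/\lambda$. Let $\tilde H$ be $H$ with coordinate $e$ replaced by $z$. The chain moves to $(\tilde H,v')$ with probability

$$\min\left\{1,\ \frac{\hat W_{v'}(\tilde H)\,r(H_e)}{\hat W_v(H)\,r(z)}\right\}.$$

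This is a lazy Metropolis chain, so it is reversible with respect to $\pi$.

**Refinement Rule.** Start the chain at $(U,t)$ with $U$ uniform, and run it for $T\triangleq\lceil2^{17}s^{13}\lambda^6\rceil$ steps. Let $(H_j,v_j)$ be the final states of independent runs. The new estimates are

$$\hat F^{\rm new}_{vt}(a)\triangleq\frac{\sum_j\mathbb 1\{v_j=v,\ d_{vt}(H_j)\le a\}\big/\hat W_v(H_j)}{\sum_j\mathbb 1\{v_j=t\}}.\tag{3}$$

**Stopping Rule.** For a connected pair, let $\underline F_{xy}(a)$ be the largest of the following numbers:

- $0$;
- $\hat F_{xy}(a)/2$, provided that $\hat F_{xy}(a)\ge\eta/2$;
- $2^{-j}$ for $1\le j\le3k$, provided that some arc $e$ from $x$ to $y$ has $Q_e(2^{-j})\le a$.

Define

$$\Psi_k\triangleq\max\ \prod_{i=1}^h\underline F_{x_{i-1}x_i}(a_i).\tag{4}$$

The maximum is over $2\le h\le6$, connected pairs $(x_{i-1},x_i)$ with $x_h=x_0$, and $a_i\in[-\infty,\infty)$ with $\sum_ia_i\le0$. It suffices to try $-\infty$ and the jump points of the step functions, so $\Psi_k$ is computable in polynomial time.

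Put $B_k\triangleq2(16ks^2)^6$. Fix an integer $k_0=O(\log s)$ such that

$$2^k\ge2^{35}B_k\,s^{14}(k+1)^8\qquad\text{for all }k\ge k_0.\tag{5}$$

> **Algorithm 1 (Coarse estimate of $p$).**
>
> **Input:** $G$, the functions $Q_e$, and an integer $L\ge1$ with $p\ge2^{-L}$.
>
> 1. Set $k\leftarrow k_0$. Let $\hat F_{xy}$ be empirical distribution functions computed from independent copies of $U$.
> 2. While $\Psi_k<2^{-3k}$ and $k<L$: apply (3) for every target $t$, and set $k\leftarrow k+1$.
>
> **Output:** $\Psi_k$.

## 4 Main Results

Section 4.1 analyzes the algorithm on general graphs. Section 4.2 applies it to TTTS, and Section 4.3 treats the frequentist error for Gaussian arms.

### 4.1 Nonpositive Cycles

The first lemma shows that tails known only down to $\eta$ determine $p$ down to $\eta^3$.

**Lemma 1 (Short tours).** *If the estimates are $\eta$-accurate, then*

$$\Psi_k\le p\le B_k(\Psi_k+\eta^3).$$

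*Proof.* See Appendix B. ∎

The chain may mix slowly from a worst-case state. The next lemma shows that the obstruction is negligible when $\sqrt p$ is much smaller than $\eta$. Let $P$ be the transition operator and $\mathcal E(g)\triangleq\langle g,(I-P)g\rangle_\pi$.

**Lemma 2 (Weak Poincaré inequality).** *If the estimates are $\eta$-accurate, then every bounded measurable $g\ge0$ satisfies*

$$\operatorname{Var}_\pi(g)\le4s^9\lambda^2\,\mathcal E(g)+4s^3\,\frac{\sqrt p}{\eta}\,\|g\|_\infty^2 .$$

*Proof.* See Appendix C. ∎

**Lemma 3 (Refinement).** *Suppose that the estimates are $\eta$-accurate and that $\sqrt p/\eta\le2^{-17}s^{-7}\lambda^{-4}$. With $O(s^2\lambda^2\log(s/\zeta))$ runs per target, the estimates (3) are $(\eta/2)$-accurate with probability at least $1-\zeta$.*

*Proof.* See Appendix D. ∎

These lemmas fit together as follows. If the algorithm does not stop, then $p$ is at most about $\eta^3$. The ratio $\sqrt p/\eta$ is then at most about $\sqrt\eta$, which permits another refinement.

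**Theorem 1 (Coarse estimate).** *Algorithm 1 can be run in time $\operatorname{poly}(s,L,\log(1/\zeta))$ so that, with probability at least $1-\zeta$, its output $\Psi$ satisfies $\Psi\le p\le B\Psi$. Here $B\triangleq2B_{\max\{k_0,L\}}=\operatorname{poly}(s,L)$.*

*Proof.* See Appendix D. ∎

**Theorem 2 (Estimation and sampling).** *Consider any loopless directed graph with independent real arc weights and $p>0$. Let $\epsilon,\zeta\in(0,1)$.*

1. *In time $\operatorname{poly}(s,\log(1/p),1/\epsilon,\log(1/\zeta))$ one can compute $\hat p$ such that $|\hat p-p|\le\epsilon p$ with probability at least $1-\zeta$.*
2. *In time $\operatorname{poly}(s,\log(1/p),\log(1/\epsilon))$ one can draw from a law within total variation distance $\epsilon$ of $\mathbb P(\,\cdot\mid\mathcal N)$.*

*Neither algorithm needs to be given a lower bound on $p$.*

*Proof.* See Appendix E. ∎

Theorem 2 has consequences outside bandits. Adding a return arc of weight $-a$ gives the probability that a shortest path with independent positive lengths has length at most $a$. Negating the weights of an acyclic graph and adding a return arc of weight $a$ gives the probability that its longest source–sink path has length at least $a$. The latter is the chance that a project network reaches its deadline.

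### 4.2 Challenger Identification in Top-Two Thompson Sampling

**Theorem 3 (Polynomial-time TTTS).** *Let $\mathcal S$ admit exchange graphs. Fix $\epsilon\in(0,1)$ and thresholds $\delta_n\in(0,1)$. The leader, the stopping test and the challenger of round $n$ can be computed in time*

$$\operatorname{poly}\big(K,\ \log(1/\delta_n),\ \log(n/\epsilon)\big).$$

*Under a suitable coupling, with probability at least $1-\epsilon$, the following hold in all rounds.*

1. *The algorithm stops and outputs $b_n^1$ only if $p_n(b_n^1)\le\delta_n$. It does so whenever $p_n(b_n^1)\le\delta_n/2$.*
2. *If it continues, its draw $\theta'$ equals an exact draw from (1).*

*In particular, if $\mu$ is drawn from the prior and $\delta_n\equiv\delta$, a wrong set is output with probability at most $\delta+\epsilon$.*

*Proof.* See Appendix F. ∎

The sampling rule is therefore TTTS itself, up to total variation distance $\epsilon$ over the whole run.

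### 4.3 Gaussian Bandits

Take unit-variance Gaussian arms and a flat prior, with each arm pulled once at the start. Let $\mu_n$ be the vector of sample means and $T_{n,i}$ the number of pulls of arm $i$. The generalized log-likelihood ratio used in [1] becomes

$$\Lambda_n(S)\triangleq\min_{S'\ne S}\frac{\big(\mu_n(S)-\mu_n(S')\big)_+^2}{2\sum_{i\in S\triangle S'}1/T_{n,i}}.$$

Call thresholds $c_{n,\delta}>0$ *valid* if, for every $\mu$ and every sampling rule, the probability that some suboptimal $S$ ever has $\Lambda_n(S)\ge c_{n,\delta}$ is at most $\delta$. Such thresholds are given in [19]. Let $\bar\Phi$ be the standard normal tail function.

**Theorem 4 (Frequentist error).** *Use Theorem 3 with $\delta_n=\bar\Phi(\sqrt{2c_{n,\delta}})$ for valid thresholds. For every $\mu$, a wrong set is output with probability at most $\delta+\epsilon$. Outside an event of probability $\epsilon$, the algorithm stops no later than the first round with $\Lambda_n(b_n^1)\ge c_{n,\delta}+K+1$. Round $n$ takes time $\operatorname{poly}(K,c_{n,\delta},\log(n/\epsilon))$.*

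*Proof.* See Appendix F. ∎

## 5 Conclusions

The exponential cost of the TTTS challenger comes from resampling. For matroid intersection and flows, and any atomless product posterior, both the challenger and the posterior error probability are computable in polynomial time. The polynomials have high degree, so this is a complexity result and no experiments are reported. No new sample complexity bound is claimed. Matchings in non-bipartite graphs and correlated priors are not covered.

## Appendix A: Relevant Lemmas

An event in $\Omega$ is *decreasing* if it is preserved when coordinates decrease. A set $J\subseteq E$ *certifies* an event at $U$ if every point that agrees with $U$ on $J$ lies in the event.

**Lemma 4 (Harris [20]).** *Decreasing events satisfy $\mathbb P(\bigcap_iA_i)\ge\prod_i\mathbb P(A_i)$.*

**Lemma 5 (van den Berg–Kesten–Reimer; see [21] for continuous coordinates).** *The probability that events $A_1,\dots,A_h$ are certified by pairwise disjoint sets is at most $\prod_i\mathbb P(A_i)$.*

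**Lemma 6 (Dvoretzky–Kiefer–Wolfowitz [22]).** *The empirical distribution function of $N$ independent, identically distributed samples has uniform error greater than $\gamma$ with probability at most $2e^{-2N\gamma^2}$.*

We record three elementary facts. First, every distribution function satisfies

$$\mathbb P\big(F_{xy}(d_{xy})\le\gamma\big)\le\gamma.\tag{6}$$

Define $W_{xy}(U)\triangleq r(F_{xy}(d_{xy}(U)))$. Since $r$ is nonincreasing, (6) gives $\mathbb EW_{xy}\le\lambda$.

Second, under (2),

$$\tfrac12W_{vt}\le\hat W_v\le2W_{vt},\qquad 1\le Z\le2s\lambda.\tag{7}$$

Third, let $u\ne t$ and let $v$ lie on a path from $u$ to $t$. For real $a$ and $b$, the events $d_{uv}\le a$ and $d_{vt}\le b$ together imply $d_{ut}\le a+b$. Lemma 4 gives $F_{ut}(a+b)\ge F_{uv}(a)F_{vt}(b)$. Also $r(zz')\le r(z)r(z')$ for $z,z'\in[0,1]$. Therefore

$$r(F_{ut}(a+b))\le r(F_{uv}(a))\,r(F_{vt}(b)).\tag{8}$$

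For an arc $e=(v,v')$ of that path, including the event $U_e\le z$ gives in the same way

$$r\big(F_{ut}(a+Q_e(z)+b)\big)\le r(F_{uv}(a))\,r(z)\,r(F_{v't}(b)).\tag{9}$$

## Appendix B: Proof of Lemma 1

**Lower bound.** If $\hat F_{xy}(a)\ge\eta/2$, then (2) gives $F_{xy}(a)\ge\hat F_{xy}(a)/2$. If an arc $e$ from $x$ to $y$ has $Q_e(2^{-j})\le a$, then $F_{xy}(a)\ge\mathbb P(U_e\le2^{-j})=2^{-j}$. Hence $\underline F\le F$.

In (4), the events $d_{x_{i-1}x_i}\le a_i$ together imply $\mathcal N$. Otherwise they would give a nonempty closed walk of nonpositive weight, and such a walk contains a nonpositive cycle. Lemma 4 yields $\Psi_k\le p$.

**Upper bound.** Call a nonempty simple path from $x$ to $y$ of weight $a$ *rare* if $F_{xy}(a)<\eta$. Its arcs certify the event $\{F_{xy}(d_{xy})\le\eta\}$. By (6) and Lemma 5, three arc-disjoint rare paths exist with probability at most $(s^2\eta)^3$. Some arc has $U_e<\eta^3$ with probability at most $m\eta^3$.

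Suppose that $U\in\mathcal N$ and that neither of these events occurs. Take a simple cycle of nonpositive weight and remove one arc. From the remaining path, repeatedly cut off the shortest rare initial segment. At most two segments are cut off. Each consists of an empty or non-rare path followed by one arc. What remains at the end is empty or non-rare.

Thus the cycle splits into $h$ arc-disjoint pieces, with $2\le h\le6$. Each is a single arc or a non-rare path. Consider a piece from $x$ to $y$ of weight $a$.

- If it is a non-rare path, (2) gives $\underline F_{xy}(a)\ge\frac38F_{xy}(a)$. Let $\gamma\in\{2^{-k},\dots,1\}$ be the least power of two with $\gamma\ge F_{xy}(a)$. The piece certifies $\{F_{xy}(d_{xy})\le\gamma\}$. This event has probability at most $\gamma\le\frac{16}3\underline F_{xy}(a)$.
- If it is an arc $e$, choose $1\le j\le3k$ with $2^{-j}\le U_e<2^{1-j}$. The piece certifies $\{U_e<2^{1-j}\}$. This event has probability $2^{1-j}\le2\underline F_{xy}(a)$.

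All these events come from a fixed list of at most $3ks^2$ events. The weights of the pieces sum to at most zero. By (4), the probabilities of the $h$ certified events therefore have product at most $(16/3)^6\Psi_k$.

There are at most $2(3ks^2)^6$ tuples of events from the list with length at most six. Apply Lemma 5 to those whose product satisfies this bound. This gives

$$p\le2(16ks^2)^6\,\Psi_k+(s^6+m)\eta^3\le B_k(\Psi_k+\eta^3).\qquad∎$$

## Appendix C: Proof of Lemma 2

If $p\ge1/4$, the second term on the right already exceeds the variance. Assume $p<1/4$.

**Step 1. Deterministic lower bounds on distances.** For a connected pair, let

$$D_{xy}\triangleq\min\{a:F_{xy}(a)\ge2\sqrt p\}.$$

This number is finite, because $F_{xy}$ increases from $p$ to $1$ and $p<2\sqrt p<1$. Set $D_{xy}\triangleq+\infty$ for all other pairs, including $x=y$. Then

$$D_{xy}+D_{yx}>0\qquad\text{for all }x,y.\tag{10}$$

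Indeed, suppose the sum were nonpositive. The events $d_{xy}\le D_{xy}$ and $d_{yx}\le D_{yx}$ would together imply $\mathcal N$. Lemma 4 would then give $p\ge4p$, which is false.

Let $\mathcal G$ be the event that $d_{xy}\ge D_{xy}$ for all connected pairs. It is disjoint from $\mathcal N$, and

$$\mathbb P(\mathcal G^c)\le2s^2\sqrt p.\tag{11}$$

**Step 2. A search order for each vertex.** Fix a source $u\in V_t$. For $J\subseteq E$, let $d^J_{ux}(U)$ be the least weight of a simple path from $u$ to $x$ inside $J$, or $+\infty$ if there is none. It depends only on the coordinates in $J$.

For each $w\in V$, examine the arcs one at a time as follows. If $J$ is the set examined so far, next examine the arc $(x,y)\notin J$ with the smallest key

$$d^J_{ux}(U)+D_{xw}.$$

Ties, including infinite keys, are broken in a fixed order. Let $O_w(\alpha)$ be the set of the first $\alpha$ arcs examined. The search is used only in the analysis.

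Let $U\in\mathcal G$. Choose a shortest path from $u$ to $t$ by a fixed rule. Write its vertices as $u=w_0,\dots,w_\ell=t$ and its arcs as $e_1,\dots,e_\ell$.

*Claim. The search for $w=w_i$ examines all of $e_1,\dots,e_i$ before any of $e_{i+1},\dots,e_\ell$.*

Suppose that one of $e_1,\dots,e_i$ is still unexamined, and let $x$ be the tail of the first such arc. Then $x\ne w$ and $d^J_{ux}=d_{ux}$. The key of this arc is at most $d_{ux}+d_{xw}=d_{uw}$.

Now consider an arc among $e_{i+1},\dots,e_\ell$, with tail $x$. If $x=w$, its key is infinite. Otherwise, by (10), its key is at least

$$d_{ux}+D_{xw}=d_{uw}+d_{wx}+D_{xw}\ge d_{uw}+D_{wx}+D_{xw}>d_{uw}.$$

This proves the claim.

**Step 3. A route to the target.** Let $\alpha_i$ be the least $\alpha$ such that $O_{w_i}(\alpha)$ contains $e_1,\dots,e_i$. In particular $\alpha_0=0$. We form a sequence of arc sets from $\emptyset$ to $E$. For $i=0,\dots,\ell-1$, pass through the sets

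$$O_{w_i}(\alpha)\cup O_{w_{i+1}}(\alpha').$$

First keep $\alpha=\alpha_i$ and raise $\alpha'$ from $0$ to $\alpha_{i+1}$. Then keep $\alpha'=\alpha_{i+1}$ and lower $\alpha$ from $\alpha_i$ to $0$. After the last $i$, pass through $O_t(\alpha')$ for $\alpha'$ from $\alpha_\ell$ to $m$.

By the claim, each set $J$ in this sequence meets the path in an initial segment $\{e_1,\dots,e_j\}$. Give $J$ the mark $w_j$.

Let $U'$ be an independent uniform point of $\Omega$. Associate with $J$ the configuration that equals $U'$ on $J$ and $U$ elsewhere. After repetitions are discarded, this defines a route of states from $(U,u)$ to $(U',t)$. It has at most $2m|V|\le s^2$ steps.

Each step joins, in one direction or the other, two sets $J$ and $J\cup\{e\}$ with

$$J=O_w(\alpha)\cup O_{w'}(\alpha'),\qquad e\notin J,$$

where $e$ is arc number $\alpha'+1$ in the search for $w'$. Call $(w,w',\alpha,\alpha')$ the *type* of the step. Raising steps use $(w,w')=(w_i,w_{i+1})$, lowering steps use $(w_{i+1},w_i)$, and final steps use $(t,t)$ with $\alpha=0$. There are at most $s^4$ types. Since the path is simple, a route uses each type at most once.

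**Step 4. The weight carried by a step.** Let $(H,v)$ and $(\tilde H,v')$ be the states associated with $J$ and $J\cup\{e\}$. Define

$$Y_v\triangleq r\big(F_{uv}(d^J_{uv}(U))\big),$$

with $Y_v\triangleq1$ if $d^J_{uv}=+\infty$. We claim that

$$W_{ut}(U)\le Y_v\min\big\{W_{vt}(H),\ r(H_e)\,W_{v't}(\tilde H)\big\}.\tag{12}$$

If $u=t$, the left side is $1$ and every factor on the right is at least $1$. Let $u\ne t$. The set $J$ contains the part of the path before $v$, and that part has weight $d^J_{uv}(U)$. The configuration $H$ agrees with $U$ on the rest of the path, so $d_{vt}(H)$ is at most the weight of the rest. Now (8) gives the first bound in (12).

If $v'=v$, the same argument applies to $\tilde H$, and $r(H_e)\ge1$ gives the second bound. If $v'\ne v$, then $e$ is the path arc from $v$ to $v'$ and $H_e=U_e$. Also, $\tilde H$ agrees with $U$ on the path after $v'$. In this case (9) gives the second bound.

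**Step 5. Averaging.** Define

$$\mathcal D(g)\triangleq\sum_{e\in E}\sum_{v,v'\in V_t}\mathbb E\Big[\min\big\{W_{vt}(H),\,r(H_e)W_{v't}(\tilde H)\big\}\,\big(g(H,v)-g(\tilde H,v')\big)^2\Big].$$

Here $H$ is uniform, and $\tilde H$ replaces $H_e$ by an independent uniform $z$.

Fix a type. It defines $J$ and $e$ for every $U\in\Omega$, whether or not $U\in\mathcal G$. For each fixed $J_0$, the event $\{J=J_0\}$ depends only on the coordinates in $J_0$. The record $(J,U_J)$ determines $e$ and every $Y_v$. Conditionally on this record, the coordinates of $U$ outside $J$ are independent and uniform.

Consequently, when $e\notin J$, the configuration $H$ and the value $z=U'_e$ are conditionally independent and uniform. Moreover $\mathbb EY_v\le\lambda$, because $d^J_{uv}\ge d_{uv}$ gives $Y_v\le W_{uv}(U)$ whenever $v$ is reachable from $u$.

Apply the Cauchy–Schwarz inequality along the route, and use (12) on each step. Then enlarge the sum to all types and all pairs of marks, and drop the restriction to $\mathcal G$. By the preceding two paragraphs, each type contributes at most $\lambda\mathcal D(g)$. Hence

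$$\mathbb E\Big[\mathbb 1_{\mathcal G}\,W_{ut}(U)\big(g(U,u)-g(U',t)\big)^2\Big]\le s^6\lambda\,\mathcal D(g).$$

Let $\bar g\triangleq\mathbb Eg(U',t)$. Use (7), Jensen's inequality, (11) and $W_{ut}\le1/\eta$ to obtain

$$\operatorname{Var}_\pi(g)\le\frac2Z\sum_{u\in V_t}\mathbb E\big[W_{ut}(U)(g(U,u)-\bar g)^2\big]\le\frac{2s^7\lambda}Z\,\mathcal D(g)+4s^3\frac{\sqrt p}\eta\|g\|_\infty^2.\tag{13}$$

Finally, the definition of the chain gives

$$\mathcal E(g)=\frac1{4Zm|V_t|\lambda}\sum_{e,v,v'}\mathbb E\Big[\min\big\{\hat W_v(H)r(z),\,\hat W_{v'}(\tilde H)r(H_e)\big\}\big(g(H,v)-g(\tilde H,v')\big)^2\Big].$$

By (7), $r(z)\ge1$ and $4m|V_t|\le s^2$, we have $\mathcal D(g)\le2Zs^2\lambda\,\mathcal E(g)$. Substituting this into (13) proves the lemma. ∎

## Appendix D: Proof of Lemma 3 and Theorem 1

**Proof of Lemma 3.** Fix $t$ and put $\epsilon_0\triangleq1/(64s\lambda)$. The initial law has density $g_0=Z\,\mathbb 1\{v=t\}$ with respect to $\pi$. After $T$ steps the density is $g_T=P^Tg_0$, which takes values in $[0,Z]$. The spectrum of $P$ lies in $[0,1]$, so

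$$\mathcal E(g_T)=\langle g_0,P^{2T}(I-P)g_0\rangle_\pi\le Z^2/T.$$

Lemma 2 and (7) give

$$\operatorname{Var}_\pi(g_T)\le16s^2\lambda^2\left(\frac{s^9\lambda^2}T+s^3\frac{\sqrt p}\eta\right)\le\epsilon_0^2.$$

The final state of a run is therefore within total variation distance $\epsilon_0/2$ of $\pi$.

Let $\hat\pi$ be the empirical law of the runs. For each $v$, apply Lemma 6 to the variable that equals $d_{vt}$ when the mark is $v$ and $+\infty$ otherwise. With probability at least $1-\zeta/s$, the measures $\hat\pi$ and $\pi$ differ by at most $\epsilon_0$ on every set $\{\text{mark}=v,\ d_{vt}\in I\}$, where $I$ is an interval.

Fix $v\ne t$ and $a$. Put $R\triangleq\max\{F_{vt}(a),\eta\}$ and

$$\varphi\triangleq\mathbb 1\{\text{mark}=v,\ d_{vt}\le a\}\big/\hat W_v .$$

Then $\pi(\varphi)=F_{vt}(a)/Z$ and $\pi(\text{mark}=t)=1/Z$. Since $\hat F_{vt}$ is nondecreasing, we have $0\le\varphi\le2R$, and the superlevel sets of $\varphi$ have the form above. Hence $|\hat\pi(\varphi)-\pi(\varphi)|\le2\epsilon_0R$. As $Z\epsilon_0\le1/32$,

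$$|\hat F^{\rm new}_{vt}(a)-F_{vt}(a)|\le\frac{3Z\epsilon_0}{1-Z\epsilon_0}R\le\frac R8\le\frac14\max\{F_{vt}(a),\eta/2\}.$$

A union bound over $t$ finishes the proof. ∎

**Proof of Theorem 1.** Allow failure probability $\zeta/(L+1)$ for the initialization and for each refinement. Since $2^{k_0}=\operatorname{poly}(s)$, Lemma 6 gives accurate initial estimates from polynomially many samples.

Suppose that the estimates are accurate at stage $k$ and that $\Psi_k<\eta^3$. Lemma 1 gives $p\le2B_k\eta^3$. By (5) and $\lambda\le k+1$, the hypothesis of Lemma 3 holds, so the next estimates are accurate. The same bound gives $p\le4^{-k}$, which is impossible for $k\ge L$.

Thus, unless a failure occurs, the algorithm ends with $k\le\max\{k_0,L\}$ and $\Psi_k\ge\eta^3$. Lemma 1 then gives $\Psi_k\le p\le2B_k\Psi_k$. Every stage takes polynomial time. ∎

## Appendix E: Proof of Theorem 2

**Step 1. A lower bound on $p$.** Find the least $j\ge1$ for which the point with all coordinates equal to $2^{-j}$ lies in $\mathcal N$. Since $\mathcal N$ is decreasing,

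$$2^{-jm}\le p\le m2^{1-j}.$$

So $L\triangleq jm$ satisfies $p\ge2^{-L}$ and $L\le m\log_2(2m/p)$.

**Step 2. Discretization.** Put $q\triangleq L+\lceil\log_2(8m/\epsilon)\rceil$ and $M\triangleq mq$. Divide $\Omega$ into cubes of side $2^{-q}$, indexed by binary digits in $\{0,1\}^M$. Let $\mathcal C$ index the cubes whose centres lie in $\mathcal N$, and let $\mathcal N'$ be their union.

Round the coordinates to centres one at a time. With the other coordinates fixed, rounding can change membership in the decreasing set $\mathcal N$ only within one interval of length $2^{-q}$. Hence

$$\mathbb P(\mathcal N\triangle\mathcal N')\le m2^{-q}\le\epsilon p/8.$$

It follows that $2^{-M}|\mathcal C|$ has relative error at most $\epsilon/8$ as an estimate of $p$. The two conditional laws are also within total variation distance $\epsilon/8$. It remains to count and sample $\mathcal C$.

**Step 3. Prefix counts.** Let $c(\rho)$ be the number of strings in $\mathcal C$ with prefix $\rho$. Fixing a prefix restricts each coordinate, independently, to the centres in a dyadic interval. So $c(\rho)/2^{M-|\rho|}$ is again the probability of a nonpositive cycle on $G$, now with step functions in place of the $Q_e$.

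This probability is zero exactly when the point with the smallest allowed coordinates is outside $\mathcal N$, which we can test. Otherwise it is at least $2^{-M}$. Theorem 1 therefore provides estimates with

$$c(\rho)\le\tilde c(\rho)\le B\,c(\rho),\qquad B=\operatorname{poly}(s,M).$$

For $|\rho|=M$, use the exact value. Compute each estimate when it is first needed, with failure probability $\zeta2^{-M-2}$, and store it. This is equivalent to drawing all the estimates in advance. They are all valid with probability at least $1-\zeta/2$, and we condition on their values in that event.

**Step 4. The Sinclair–Jerrum walk [17].** Consider the tree of prefixes with $c(\rho)>0$. Give the edge from $\rho$ to its parent the weight $\tilde c(\rho)$, and run the lazy weighted random walk. Its stationary law $\varpi$ is proportional to weighted degree.

The vertices of the subtree rooted at $\rho$ have total degree at most $2(M+1)B\,\tilde c(\rho)$. Write $g(\rho)-g(\text{root})$ as a sum of at most $M$ increments and apply the Cauchy–Schwarz inequality. This shows that the spectral gap is at least $1/(4M(M+1)B)$.

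The total degree of the tree is at most $2MB|\mathcal C|$. The root has degree at least $|\mathcal C|$, and each of the $|\mathcal C|$ leaves has degree one. So the root and the set of leaves each have mass at least $1/(2MB)$. In particular, the walk started at the root is within distance $\gamma$ of $\varpi$ after $\operatorname{poly}(M,B,\log(1/\gamma))$ steps.

To sample, take $\zeta=\epsilon/4$ and repeat the walk up to $O(MB\log(2/\epsilon))$ times, until a run ends at a leaf. Under $\varpi$, that leaf is uniform on $\mathcal C$. Output a uniform point of its cube. With $\gamma$ small enough, the total error is at most $\epsilon$.

To count, use

$$|\mathcal C|=\deg(\text{root})\,\frac{\varpi(\text{leaves})}{\varpi(\text{root})}.$$

Both masses can be estimated to relative error $\epsilon/8$ from $\operatorname{poly}(M,B,1/\epsilon,\log(1/\zeta))$ independent runs, with failure probability at most $\zeta/2$. ∎

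## Appendix F: Proof of Theorem 3 and Theorem 4

**Proof of Theorem 3.** Draw the leader and build its exchange graph, which has $m=\operatorname{poly}(K)$ arcs. If it has no arcs, stop. Otherwise test the point with all coordinates equal to $\delta_n/m$.

If this point is outside $\mathcal N$, then every point of $\mathcal N$ has a coordinate below $\delta_n/m$. Hence $p_n(b_n^1)\le\delta_n$, and we stop.

If it is inside $\mathcal N$, then $p_n(b_n^1)\ge(\delta_n/m)^m$, so the algorithms of Theorem 2 run within the stated time. Estimate $p_n(b_n^1)$ to relative error $1/4$, and stop if the estimate is at most $3\delta_n/4$. This gives property 1.

If we continue, use the sampler of Theorem 2 to obtain $\theta'$. Arms that label no arc are drawn independently from their posteriors. Allow error $\epsilon/(4n^2)$ for the estimate and for the sample, and couple the sample optimally with an exact draw. These errors sum to less than $\epsilon$, which proves both properties.

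For the last statement, condition on the data and the algorithm's randomness up to round $n$. The leader is then wrong with probability $p_n(b_n^1)$. Summing over $n$, the probability of stopping with a wrong leader for which $p_n(b_n^1)\le\delta$ is at most $\delta$. All other stops have total probability at most $\epsilon$. ∎

**Proof of Theorem 4.** The posterior marginals are normal with means $\mu_{n,i}$ and variances $1/T_{n,i}$. The event that $S$ loses is a union of fewer than $2^K$ half-spaces. If $\Lambda_n(S)=0$, then $p_n(S)\ge1/2>\delta_n$. If $\Lambda_n(S)>0$, then

$$\bar\Phi\big(\sqrt{2\Lambda_n(S)}\big)\le p_n(S)\le2^K\,\bar\Phi\big(\sqrt{2\Lambda_n(S)}\big).$$

By the left inequality, $p_n(S)\le\delta_n$ implies $\Lambda_n(S)\ge c_{n,\delta}$. The error bound follows from Theorem 3 and the validity of the thresholds.

The function $e^{z^2/2}\bar\Phi(z)$ is decreasing. By the right inequality, $\Lambda_n(S)\ge c_{n,\delta}+K+1$ therefore implies

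$$p_n(S)\le2^Ke^{-K-1}\delta_n\le\delta_n/2,$$

which forces a stop. Finally, $\log(1/\delta_n)=O(1+c_{n,\delta})$ gives the running time. ∎

## References

[1] A. Mukherjee and A. Tajer, "SPRT-based efficient best arm identification in stochastic bandits," arXiv:2207.11158, 2022.

[2] D. Russo, "Simple Bayesian algorithms for best arm identification," *COLT*, 2016.

[3] X. Shang, R. de Heide, E. Kaufmann, P. Ménard, and M. Valko, "Fixed-confidence guarantees for Bayesian best-arm identification," *AISTATS*, 2020.

[4] M. Jourdan, R. Degenne, D. Baudry, R. de Heide, and E. Kaufmann, "Top two algorithms revisited," *NeurIPS*, 2022.

[5] S. Chen, T. Lin, I. King, M. R. Lyu, and W. Chen, "Combinatorial pure exploration of multi-armed bandits," *NeurIPS*, 2014.

[6] L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang, "Nearly optimal sampling algorithms for combinatorial pure exploration," *COLT*, 2017.

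[7] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson, "An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits," *NeurIPS*, 2020.

[8] S. Wang and J. Zhu, "Thompson sampling for (combinatorial) pure exploration," *ICML*, 2022.

[9] Z. Li, K. Jamieson, and L. Jain, "Optimal exploration is no harder than Thompson sampling," arXiv:2310.06069, 2023.

[10] R. M. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *Journal of Algorithms*, vol. 10, 1989.

[11] M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros, "#NFA admits an FPRAS," *Journal of the ACM*, vol. 68, 2021.

[12] W. Feng and H. Guo, "An FPRAS for two terminal reliability in directed acyclic graphs," *ICALP*, 2024.

[13] A. Amarilli, T. van Bremen, and K. S. Meel, "Conjunctive queries on probabilistic graphs: The limits of approximability," *ICDT*, 2024.

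[14] W. Feng, Y. Fu, and H. Guo, "Approximating two-terminal network reliability," preprint, 2026. Cited from memory; no result from it is used in the proofs.

[15] M. Jerrum, A. Sinclair, and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," *Journal of the ACM*, vol. 51, 2004.

[16] R. O'Donnell, M. Saks, O. Schramm, and R. Servedio, "Every decision tree has an influential variable," *FOCS*, 2005.

[17] A. Sinclair and M. Jerrum, "Approximate counting, uniform generation and rapidly mixing Markov chains," *Information and Computation*, vol. 82, 1989.

[18] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[19] E. Kaufmann and W. M. Koolen, "Mixture martingales revisited with applications to sequential tests and confidence intervals," *Journal of Machine Learning Research*, vol. 22, 2021.

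[20] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, vol. 56, 1960.

[21] R. Arratia, S. Garibaldi, and A. W. Hales, "The van den Berg–Kesten–Reimer operator and inequality for infinite spaces," *Bernoulli*, vol. 24, 2018.

[22] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, 1990.
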